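\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\title{A corrected rank criterion for relative controllability of discrete linear delay systems, with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asadzade and Mahmudov state that the system $y(r+1)=Ay(r)+By(r-p)+Cu(r)$ in $\mathbb{R}^d$ is relatively controllable exactly when a Kalman-type matrix $S$ has rank $d$ and the terminal time reaches an explicit threshold. We show that both directions of this statement are false in general. We then derive a corrected theorem from a single adjugate identity. It gives an exact rank test for arbitrary $A$, $B$, $C$, which uses at most $(d-\rank C)(p+1)+1$ time steps. It also shows that $\rank S=d$ is always necessary, and is sufficient from that time on if $d-\rank C\le p$. Examples show that this time bound and this restriction are sharp. The original statement is recovered for single-input systems in which $A$ preserves the Krylov subspaces of $(B,C)$.
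\end{abstract}

\section{Introduction}\label{sec1}

The following notation is used below.
\begin{itemize}
\item $\Theta$ and $I$ are the zero and identity matrices of order $d$, and $I_k$ is the identity matrix of order $k$.
\item $\mathbb{Z}_a^b$ is the set of integers $r$ with $a\le r\le b$.
\item $\im M$ is the column space of a matrix $M$, and $\adj M$ is its adjugate.
\end{itemize}

We consider the control system
\begin{equation}\label{sys}
\begin{cases}
y(r+1)=Ay(r)+By(r-p)+Cu(r), & r\in\mathbb{Z}_0^{r_1-1},\\
y(r)=\psi(r), & r\in\mathbb{Z}_{-p}^{0},
\end{cases}
\end{equation}
with integers $p,r_1\ge1$ and matrices $A,B\in\mathbb{R}^{d\times d}$, $C\in\mathbb{R}^{d\times k}$. The question is whether the control $u$ can give $y(r_1)$ any prescribed value, whatever the history $\psi$. This property is called \emph{relative controllability at time $r_1$}.

Let $\mathcal{Q}(r,i)$ be the sum of all products of $r$ factors, of which $i$ are $B$ and the others are $A$. Thus $\mathcal{Q}(0,0)=I$, $\mathcal{Q}(2,1)=AB+BA$, and $\mathcal{Q}(r,i)=\Theta$ for $i>r$. Let $S$ be the block row formed by the matrices $\mathcal{Q}(r,i)C$ with $r,i\in\mathbb{Z}_0^{d-1}$. The main theorem of Asadzade and Mahmudov \cite[Theorem 3.4]{AM} asserts that relative controllability is equivalent to
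\begin{equation}\label{claim}
\rank S=d\qquad\text{and}\qquad r_1\ge r^*:=\Big(\frac dk-1\Big)(p+1)+1 .
\end{equation}

\emph{This theorem is false as stated, so it cannot be proved at full strength.} Indeed, consider the following system, with $d=3$ and $k=p=1$:
\begin{equation}\label{small}
y_1(r+1)=u(r),\qquad y_2(r+1)=y_1(r),\qquad y_3(r+1)=y_2(r)-y_1(r-1).
\end{equation}
Here $[C,AC,A^2C]=I$, so $\rank S=3$. But for $\psi=0$ we have $y_2(r)=y_1(r-1)$ for all $r\ge0$. Hence $y_3$ vanishes at all times, for every control.

Our aim is to give a correct statement and to prove it as simply as possible. Put
\[
m=d-\rank C,\qquad \hat r=m(p+1)+1 .
\]
Theorem~\ref{main} gives an exact rank test for every system \eqref{sys} and every $r_1$, using at most $\hat r$ time steps. It shows that $\rank S=d$ is always necessary, and that it is sufficient when $m\le p$ and $r_1\ge\hat r$. Theorem~\ref{flag} proves the criterion \eqref{claim} unchanged when $k=1$ and $A$ preserves every subspace $\im[C,BC,\dots,B^jC]$.

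The proof of Theorem~\ref{main} consists of one matrix identity and a count of degrees. It does without the delayed matrix exponential, the variational lemma, the generalized Cayley--Hamilton theorem and the geometry of reachability domains used in \cite{AM}. No result of \cite{AM}, or of the papers discussed next, is assumed.

Several earlier works are close to ours. Dibl\'ik, Khusainov and R\r{u}\v{z}i\v{c}kov\'a \cite{DKR} settled the case $A=I$, $k=1$, in which \eqref{claim} is correct. Mahmudov \cite{Mah} used the $\mathcal{Z}$-transform to express the solutions of \eqref{sys} through the matrices $\mathcal{Q}(r,i)$. Shi, Xie and Luo \cite{SXL} showed that finitely many steps decide controllability of a discrete system with state delay.

The closest work is that of Mazanti \cite{Maz}, who treats any finite number of real delays. His Theorem~3.1 contains our Lemma~\ref{reach}, and his bound on the minimal time reads $(d-1)(p+1)+1$ in the present setting. He also compares delays according to their rational dependence, which is the phenomenon behind both \eqref{small} and the necessity of $\rank S=d$. The idea of bounding the degree of a multivariate adjugate is used by Chitour, Fueyo, Mazanti and Sigalotti \cite[Lemma 4.6]{CFMS}. We combine it with two classical devices, state feedback and Kronecker's substitution. The first replaces $d-1$ by $d-\rank C$, as in the familiar bound on the controllability index without delay. The second gives the threshold $m\le p$.

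Section~\ref{sec2} contains two lemmas, and Section~\ref{sec3} the rank criteria. Section~\ref{sec4} records a steering control. Section~\ref{sec5} gives the counterexamples, which also prove sharpness.

\section{Preliminaries}\label{sec2}

We begin with the standard reduction of the problem to linear algebra.

\begin{definition}\label{def}
System \eqref{sys} is \emph{relatively controllable at time $r_1$} if for all $\psi:\mathbb{Z}_{-p}^0\to\mathbb{R}^d$ and $y^*\in\mathbb{R}^d$ some control $u:\mathbb{Z}_0^{r_1-1}\to\mathbb{R}^k$ gives $y(r_1)=y^*$.
\end{definition}

\begin{definition}
The \emph{fundamental matrix} is given by $X(r)=\Theta$ for $r<0$, $X(0)=I$, and $X(r+1)=AX(r)+BX(r-p)$ for $r\ge0$. For $n\ge1$ we put
\[
K(n)=[\,X(0)C,\ X(1)C,\ \dots,\ X(n-1)C\,].
\]
\end{definition}

\begin{remark}
In the notation of \cite{AM}, $X(r)=Y_p^{A,B}(r-p)$. Sorting the products in $\mathcal{Q}(r,i)$ by their leftmost factor $B$ gives $\mathcal{Q}(r,i)=\sum_{j=i}^rA^{r-j}B\,\mathcal{Q}(j-1,i-1)$ for $i\ge1$. This is the recursion that defines $\mathcal{Q}$ in \cite{AM}, so $S$ is the same matrix as there.
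\end{remark}

\begin{lemma}\label{reach}
System \eqref{sys} is relatively controllable at time $r_1$ if and only if $\rank K(r_1)=d$.
\end{lemma}

\begin{proof}
Let $y_\psi$ be the solution for $u=0$. By linearity and time invariance,
\begin{equation}\label{voc}
y(r_1)=y_\psi(r_1)+\sum_{r=0}^{r_1-1}X(r_1-1-r)\,Cu(r).
\end{equation}
As $u$ varies, the sum runs through $\im K(r_1)$.
\end{proof}

Both $S$ and $K(n)$ can be read from one formal power series in two commuting variables:
\begin{equation}\label{F2}
F(t,s):=(I-tA-sB)^{-1}C=\sum_{r\ge i\ge0}\mathcal{Q}(r,i)C\,t^{r-i}s^i .
\end{equation}
Indeed, the recursion for $X$ says that $(I-tA-t^{p+1}B)\sum_{r\ge0}X(r)t^r=I$, and therefore
\begin{equation}\label{F1}
F(t,t^{p+1})=\sum_{r\ge0}X(r)C\,t^r .
\end{equation}
The key fact is that, up to an invertible factor, $F$ is a polynomial of low degree.

\begin{lemma}\label{key}
There is a $k\times k$ polynomial matrix $U(t,s)$ with $U(0,0)=I_k$ such that $G=FU$ is a polynomial matrix of total degree at most $m=d-\rank C$.
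\end{lemma}

\begin{proof}
Choose $H\in\mathbb{R}^{k\times d}$ such that $CH$ is a projector onto $\im C$, for instance the Moore--Penrose inverse of $C$. Then $P=I-CH$ is a projector of rank $m$. Put
\[
N=tA+sB,\qquad M=I-PN,\qquad G=(\adj M)\,C .
\]
In a basis of $\mathbb{R}^d$ that diagonalizes $P$, the matrix $M$ has $m$ rows of degree at most one, and its other rows are constant. Hence $\adj M$, and with it $G$, has total degree at most $m$. Since $I-N=M-CHN$, we have
\[
(I-N)G=(\det M)\,C-CHNG=CU,\qquad\text{where}\quad U=(\det M)I_k-HNG .
\]
Thus $G=FU$. At $t=s=0$ we have $N=\Theta$ and $M=I$, so $U(0,0)=I_k$.
\end{proof}

\section{Kalman type rank condition}\label{sec3}

We can now state and prove the corrected theorem.

\begin{theorem}\label{main}
Let $A$, $B$, $C$ and $p\ge1$ be arbitrary, and let $m=d-\rank C$ and $\hat r=m(p+1)+1$.
\begin{enumerate}
\item[\rm(i)] System \eqref{sys} is relatively controllable at time $r_1$ if and only if
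\[
\rank K\big(\min\{r_1,\hat r\}\big)=d .
\]
\item[\rm(ii)] If \eqref{sys} is relatively controllable at some time, then $\rank S=d$.
\item[\rm(iii)] If $m\le p$ and $\rank S=d$, then \eqref{sys} is relatively controllable at every time $r_1\ge\hat r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $C=0$ is trivial, so assume $m<d$. For $z\in\mathbb{R}^d$ put $g=z^\top G$, with $G=FU$ as in Lemma~\ref{key}. Since $U(0,0)=I_k$, the matrix $U$ is invertible over formal power series. Hence $z^\top F$ has no terms of total degree less than $n$ if and only if $g$ has none. The same holds after the substitution $s=t^{p+1}$. Now $g$ has total degree at most $m<d$, and $g(t,t^{p+1})$ has degree at most $m(p+1)<\hat r$. So \eqref{F2} and \eqref{F1} give
\begin{align}
z^\top S=0&\iff g(t,s)=0,\label{eS}\\
z^\top K(n)=0&\iff g(t,t^{p+1})=0\qquad(n\ge\hat r).\label{eK}
\end{align}
By \eqref{eK}, the rank of $K(n)$ is constant for $n\ge\hat r$. With Lemma~\ref{reach}, this proves (i).

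\textbf{Necessity (ii):} Let $z^\top S=0$. Then $g=0$ by \eqref{eS}, so $z^\top K(\hat r)=0$ by \eqref{eK}. By (i), $K(\hat r)$ has rank $d$. Hence $z=0$.

\textbf{Sufficiency (iii):} Let $r_1\ge\hat r$ and $z^\top K(r_1)=0$. Then $g(t,t^{p+1})=0$ by \eqref{eK}. Every monomial $t^as^b$ of $g$ has $a\le m\le p$, so the exponent $a+(p+1)b$ determines $a$ and $b$. No terms can therefore cancel in the substitution, and $g=0$. By \eqref{eS}, $z^\top S=0$, so $z=0$. Thus $\rank K(r_1)=d$, and Lemma~\ref{reach} applies.
\end{proof}

For a single nonzero input column we have $m=d-1$ and $\hat r=r^*$. This gives the following special case.

\begin{corollary}
Let $k=1$ and $d\le p+1$. Then \eqref{sys} is relatively controllable at every time $r_1\ge r^*$ if and only if $\rank S=d$.
\end{corollary}

The inequality $r_1\ge r^*$ becomes necessary when new directions can arise only through the delayed term. To make this precise, put $V_{-1}=\{0\}$ and $V_j=\im[C,BC,\dots,B^jC]$ for $j\ge0$.

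\begin{theorem}\label{flag}
Assume that $AV_j\subseteq V_j$ for all $j\ge0$, and let $q=\lfloor(r_1-1)/(p+1)\rfloor$. Then \eqref{sys} is relatively controllable at time $r_1$ if and only if $V_q=\mathbb{R}^d$. Under the same assumption, the conditions \eqref{claim} are necessary for every $k$, and they are sufficient for $k=1$.
\end{theorem}

\begin{proof}
A product with $i$ factors $B$ and any number of factors $A$ maps $V_0$ into $V_i$. Hence $\im\mathcal{Q}(r,i)C\subseteq V_i$, and in particular $\im S\subseteq V_{d-1}$. By \eqref{F2} and \eqref{F1},
\[
X(r)C=\sum_{0\le i\le r/(p+1)}\mathcal{Q}(r-pi,i)C ,
\]
so $\im K(r_1)\subseteq V_q$. For $0\le j\le q$, the block $X(j(p+1))C$ of $K(r_1)$ equals $B^jC$ plus a matrix with columns in $V_{j-1}$. Induction on $j$ gives $V_j\subseteq\im K(r_1)$. Thus $\im K(r_1)=V_q$, and the first assertion follows from Lemma~\ref{reach}.

\textbf{Necessity:} If $V_q=\mathbb{R}^d$, then $(q+1)k\ge d$, so $r_1\ge q(p+1)+1\ge r^*$. Also $\rank S=d$ by Theorem~\ref{main}(ii).

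\textbf{Sufficiency:} If $k=1$ and \eqref{claim} holds, then $q\ge d-1$, so $V_q\supseteq\im S=\mathbb{R}^d$.
\end{proof}

The assumption of Theorem~\ref{flag} holds for $A=I$, which recovers the criterion of \cite{DKR}. It also holds for the numerical example of \cite{AM}, where $AC=C$ and $V_1=\mathbb{R}^2$.

\begin{remark}
Three steps fail in the proof of \cite[Theorem 3.4]{AM}. The equation numbers in this remark are those of \cite{AM}.
\begin{itemize}
\item In (13)--(17) only $\lfloor(r_1-1)/(p+1)\rfloor+1$ unknown vectors are counted, although the control supplies $r_1$ of them. See Example~\ref{ex1}.
\item The sufficiency part uses $r_1\ge(d-1)(p+1)+1$, which does not follow from $r_1\ge r^*$ when $k>1$. See Example~\ref{ex2}.
\item To obtain (27), the variable $j$ is given a value that depends on the summation index $l$. This separates terms of which only the sum is known to vanish. See Example~\ref{ex3}.
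\end{itemize}
\end{remark}

\section{A control function for the system}\label{sec4}

The classical Gramian construction, used in \cite[Section 4]{AM}, applies exactly when the corrected rank condition holds.

\begin{theorem}
The Gramian $\Gamma=K(r_1)K(r_1)^\top$ is nonsingular if and only if the rank condition of Theorem~\ref{main}{\rm(i)} holds. In that case the control
\[
u^*(r)=C^\top X(r_1-1-r)^\top\,\Gamma^{-1}\big(y^*-y_\psi(r_1)\big),\qquad r\in\mathbb{Z}_0^{r_1-1},
\]
gives $y(r_1)=y^*$.
\end{theorem}

\begin{proof}
Since $\rank\Gamma=\rank K(r_1)$, the first assertion follows from Lemma~\ref{reach} and Theorem~\ref{main}(i). For $u=u^*$, the sum in \eqref{voc} equals $\Gamma\,\Gamma^{-1}(y^*-y_\psi(r_1))$.
\end{proof}

\section{Examples}\label{sec5}

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb{R}^d$. Let $J$ be the shift matrix, so that $Je_j=e_{j+1}$ for $j<d$ and $Je_d=0$. In all three examples $1\le k<d$ and $C=[e_1,\dots,e_k]$. Thus $C$ has full column rank and $m=d-k$.

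\begin{example}[The conditions \eqref{claim} are not necessary]\label{ex1}
Let $k=1$, $A=J$ and $B=I$. By induction, $X(r)e_1\in e_{r+1}+\spn\{e_1,\dots,e_r\}$ for $0\le r<d$. Hence $K(d)$ is triangular with unit diagonal. The system is relatively controllable at time $r_1=d$, although $d<(d-1)(p+1)+1=r^*$.
\end{example}

\begin{example}[The time $\hat r$ is sharp, and $r^*$ is too small for $k\ge2$]\label{ex2}
Let $A=I$ and $B=J$. Then $V_j=\spn\{e_1,\dots,e_{\min\{d,k+j\}}\}$, and $\rank S=d$ because $S$ contains the columns $B^ie_1=e_{i+1}$, $0\le i<d$. By Theorem~\ref{flag}, the system is relatively controllable at time $r_1$ exactly when
\[
r_1\ge(d-k)(p+1)+1=\hat r .
\]
So $\hat r$ cannot be lowered in Theorem~\ref{main}. If $k\ge2$, then
\[
\hat r-r^*=(d-k)\Big(1-\frac1k\Big)(p+1)\ge1 .
\]
Hence \eqref{claim} holds for $r_1=\hat r-1$, but the system is not relatively controllable at that time.
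\end{example}

\begin{example}[The restriction $m\le p$ is sharp]\label{ex3}
Take any $d,k,p$ with $d-k\ge p+1$, and let
\[
A=J,\qquad B=-e_{k+p+1}\,e_k^\top .
\]
The matrix $S$ contains the columns $A^re_1=e_{r+1}$, $0\le r<d$, so $\rank S=d$. Let $\psi=0$, and extend $y$ by zero to all negative times. For every control and all $r<r_1$,
\begin{align*}
y_{j+1}(r+1)&=y_j(r),\qquad j\in\mathbb{Z}_k^{k+p-1},\\
y_{k+p+1}(r+1)&=y_{k+p}(r)-y_k(r-p).
\end{align*}
The first line gives $y_{k+p}(r)=y_k(r-p)$, and then the second gives $y_{k+p+1}\equiv0$. The system is not relatively controllable at any time. This refutes \cite[Theorem 3.4]{AM} whether controllability is required at one terminal time or at all large ones, and no change of $r^*$ can repair it.

The smallest instance is \eqref{small}. There $B=-A^2$, so commutativity of $A$ and $B$ does not help. In that case $F(t,s)=(1,\ t,\ t^2-s)^\top$, and the substitution $s=t^2$ annihilates the last entry. We claim no priority for this three-dimensional instance, which, as we recall, essentially appears in \cite[Section 4]{Maz}.
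\end{example}

\section{Conclusion}

The results can be summarized as follows.
\begin{itemize}
\item As a criterion for relative controllability at time $r_1$, \eqref{claim} has a counterexample for every $p\ge1$ and all $1\le k<d$.
\item For all systems, the exact criterion is $\rank K(\min\{r_1,\hat r\})=d$, and the bound $\hat r=(d-\rank C)(p+1)+1$ is sharp.
\item The condition $\rank S=d$ is always necessary. It is sufficient for $r_1\ge\hat r$ when $d-\rank C\le p$, and this inequality cannot be relaxed.
\item The criterion \eqref{claim} is valid as stated when $k=1$ and $A$ preserves every subspace $\im[C,BC,\dots,B^jC]$.
\end{itemize}

\end{document}
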